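\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{On the Price of Not Splitting Mass\\ in a Sparse Wasserstein Barycenter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete Wasserstein barycenter sends the whole mass of each of its support points to a single point of each input measure. We study how many support points an approximate barycenter needs in order to keep this property, a tradeoff raised by Borgwardt and Patterson. We allow any number of measures in any dimension, and assume that all masses are at least $1/n$ and have a common denominator at most $n^b$, for a fixed $b\ge2$. The worst-case support size then has two sharp thresholds in the approximation factor $\rho$. It is $n^{2+o(1)}$ for $1<\rho<2$, its exponent lies strictly between $1$ and $2$ for $2<\rho<3$, and it is linear up to logarithmic factors for $\rho>3$. The lower bounds hold in dimension $O(\log n)$, on instances where $n$ points are nearly optimal if mass may be split. In dimension $o(\log n)$, a support of size $n^{1+o(1)}$ suffices for every $\rho>1$. For fixed $\rho$, all upper bounds are attained by randomized polynomial-time algorithms.
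\end{abstract}

\section{Introduction}

A Wasserstein barycenter summarizes several probability measures by one measure from which all of them can be reached through cheap transport. For measures $\mu,\nu$ on $\R^d$ with finite support and equal total mass, the cost of transport is
\[
W_2^2(\mu,\nu)=\min_{\pi}\sum_{y,x}\pi(y,x)\|y-x\|^2,
\]
where $\pi$ ranges over the plans with marginals $\mu$ and $\nu$.

Exact barycenters of discrete measures have two useful properties \cite{abm}. One can be chosen with small support, and their transport does not split mass. The second property lets a barycenter serve as a template: each of its points has one counterpart in every input. However, exact barycenters are NP-hard to compute \cite{ab22} unless the dimension is fixed \cite{ab21}. Borgwardt and Patterson \cite{bp} proved that finding a sparsest one is NP-hard already for three measures in the plane. They close their paper with the observation that, for approximate barycenters, removing mass splits enlarges the support, so that support size and cost have to be traded against each other. In this paper, we locate the two approximation factors at which this tradeoff changes its nature.

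\subsection{Barycenters and Combination Measures}

Let $P_1,\dots,P_m$ be probability measures with finite support in $\R^d$, and let $\lambda_1,\dots,\lambda_m>0$ sum to $1$. A \emph{barycenter} minimizes $\phi(P)=\sum_i\lambda_iW_2^2(P,P_i)$. We write $\bar\phi$ for the minimum.

Following \cite{bp}, a \emph{combination measure} $P^*$ is a probability distribution on tuples $(X_1,\dots,X_m)$ in which $X_i$ has law $P_i$. The mass of a tuple is placed at its weighted mean $\bar X=\sum_i\lambda_iX_i$. The \emph{size} of $P^*$ is the number of tuples of positive mass, and its cost is
\begin{equation}\label{eq:cost}
\cost(P^*)=\sum_i\lambda_i\,\E\|\bar X-X_i\|^2=\sum_{i<k}\lambda_i\lambda_k\,\E\|X_i-X_k\|^2 .
\end{equation}
The least cost of a combination measure is $\bar\phi$ \cite{abm}. A measure with $N$ support points and a non-mass-splitting transport yields a combination measure of size at most $N$ and no larger cost. Conversely, a combination measure describes such a transport, after an arbitrarily small displacement if two tuples share a mean. The cost \eqref{eq:cost} is that of this transport, which we do not require to be optimal.

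\subsection{Sparse Approximate Barycenters}

We study the following problem for a fixed factor $\rho>1$.

\medskip
\noindent\textbf{Approximate Combination Measure Problem}

\noindent\textbf{Input:} Discrete probability measures $P_1,\dots,P_m$ in $\R^d$, weights $\lambda$

\noindent\textbf{Output:} A combination measure $P^*$ of small size with $\cost(P^*)\le\rho\,\bar\phi$
\medskip

For integers $2\le n\le Q$, we call the input an \emph{$(n,Q)$-instance} if the mass of every support point is at least $1/n$ and is an integer multiple of $1/Q$. Each $P_i$ then has at most $n$ support points. There is no restriction on $m$, $d$, the coordinates, or the weights. Histograms with total count $Q$ and nonzero counts at least $Q/n$ are examples. Section~\ref{sec:limits} shows that both parameters are needed.

The known guarantees are of two kinds. Without mass splits, size $\sum_i|\supp(P_i)|-m+1$ suffices for an exact barycenter \cite{abm}. Polynomial-time $2$-approximations, with size bounds that also grow with $m$, are given in \cite{b,l}. Gluing integral plans along the best input measure gives factor $2$ and size at most $Q$. For $m\ge n$ and $Q\ge n^2$, none of these bounds is subquadratic in $n$.

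With mass splits, much more is possible. Wang and Xie \cite{wx} obtain factor $1+1/t$ with $n^t$ points. The coresets for capacitated clustering of Prabhu, Schwiegelshohn, Shyam and Waingarten \cite{pssw}, applied to a barycenter, give factor $1+\varepsilon$ with a number of points nearly linear in $n$. We determine how much cost must be given up to reach this sparsity without splits.

\subsection{Outline of the Paper}

Section~\ref{sec:results} states the results and reduces the upper bounds to three auxiliary statements. Two of them are proved in Section~\ref{sec:prep}. The third, which is the core of the paper, is proved in Section~\ref{sec:plans}. Section~\ref{sec:lower} contains the lower bounds. We examine the assumptions on the masses in Section~\ref{sec:limits} and list open questions in Section~\ref{sec:open}.

\section{Results and the Strategy of the Proofs}\label{sec:results}

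Constants hidden by $O(\cdot)$ are absolute, unless a subscript shows what they depend on.

\subsection{Results}

\begin{theorem}[Upper Bounds]\label{thm:upper}
There is an absolute constant $C$ such that, for each $\varepsilon\in(0,1)$, every $(n,Q)$-instance has combination measures of
\begin{enumerate}
\item[(a)] cost at most $(3+\varepsilon)\bar\phi$ and size $O_\varepsilon(n\log^4Q)$;
\item[(b)] cost at most $(2+\varepsilon)\bar\phi$ and size $O_\varepsilon(n^{2-\varepsilon^2/C}\log^5Q)$;
\item[(c)] cost at most $(1+\varepsilon)\bar\phi$ and size $O_\varepsilon\big(\min\{n^2\log^2Q,\ (C/\varepsilon)^d\,n\log^5Q\}\big)$.
\end{enumerate}
For fixed $\varepsilon$ and rational input, a randomized algorithm with polynomial expected running time returns a combination measure that meets the size bound always and the cost bound in expectation.
\end{theorem}

Neither the constant $3$ nor the constant $2$ can be lowered.

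\begin{theorem}[Lower Bounds]\label{thm:lower}
For each $\varepsilon\in(0,1)$ there is a $\gamma>0$ for which the following $(n,Q)$-instances exist, with $Q\le n^2$ and $d=O_\varepsilon(\log n)$.
\begin{enumerate}
\item[(a)] For infinitely many $n$, an instance in which every combination measure of cost at most $(3-\varepsilon)\bar\phi$ has size at least $n^{1+\gamma}$. All masses are $(1+o(1))/n$.
\item[(b)] For every $n\ge2$, an instance in which every combination measure of cost at most $(2-\varepsilon)\bar\phi$ has size at least $\gamma n^2$. All measures are uniform on $n$ or $n-1$ points.
\end{enumerate}
In both cases some measure $P$ with $n$ support points has $\phi(P)\le(1+\varepsilon)\bar\phi$.
\end{theorem}

Fix $b\ge2$. Let $N(n,\rho)$ be the least $N$ such that every $(n,Q)$-instance with $Q\le n^b$ has a combination measure of size at most $N$ and cost at most $\rho\bar\phi$. Put $\alpha(\rho)=\limsup_{n}\log N(n,\rho)/\log n$. Since $N(n,\rho)\ge n$, the two theorems give the following.

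\begin{corollary}[Two Thresholds]
\[
\alpha(\rho)=2\ \text{ for }1<\rho<2,\qquad 1<\alpha(\rho)<2\ \text{ for }2<\rho<3,\qquad \alpha(\rho)=1\ \text{ for }\rho>3 .
\]
\end{corollary}

The order of the dimension in Theorem~\ref{thm:lower} is also best possible. For $d=o(\log n)$ and $Q\le n^b$, Theorem~\ref{thm:upper}(c) gives size $n^{1+o(1)}$ for every $\rho>1$.

\subsection{Strategy of the Proofs}

The obstacle to sparsity is a support point $y$ that has to deliver small amounts to many points of some $P_i$. It must then be cut into many pieces, and different inputs may force this on different points $y$. We can afford only a few finely cut points, so the deliveries have to be routed through them.

Suppose that $y$ has squared distance $a$ from the centroid of its destinations, and that the destinations have variance $v$. Direct delivery costs $a+v$ per unit. Routing through a random destination costs $a+3v$, which explains the factor $3$. If there are very many destinations, we can also route through a point that is no farther from the centroid than $y$ is, at a cost of about $3a+v$. The better of the two routes costs at most $2(a+v)$, which explains the factor $2$.

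Throughout, $\eta\le1/2$ is the reciprocal of an integer, and $t=\eta^{-2}$. We often use
\begin{equation}\label{eq:young}
\|p+q\|^2\le(1+\eta)\|p\|^2+\tfrac2\eta\|q\|^2 .
\end{equation}
We call a family of masses \emph{short} if they are multiples of $1/Q'$ for a multiple $Q'$ of $Q$ with $\log Q'=O_\eta(\log Q)$. The first step still allows mass splits.

\begin{lemma}[A Sparse Measure with Short Masses]\label{lem:start}
For every $(n,Q)$-instance, there is a random probability measure $\nu$ with $O_\eta(n\log Q)$ support points, short masses, and $\E\,\phi(\nu)\le(1+O(\eta))\bar\phi$.
\end{lemma}

A \emph{source system} is a finite list of \emph{sources}. Each has a position in $\R^d$, a positive mass, and a positive integer \emph{capacity}, and the masses sum to $1$. Sources may share a position, and we use the same letter for a source and its position. A plan from the sources to $P_i$ is \emph{admissible} if no source ships to more points than its capacity.

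\begin{lemma}[Cutting the Sources]\label{lem:cut}
Suppose that a source system with short masses and total capacity $K$ has an admissible plan of cost $C_i$ to each $P_i$. Then there is a combination measure of size $O_\eta(K\log Q)$ and cost at most $\sum_i\lambda_iC_i$.
\end{lemma}

\begin{proposition}[Plans of Small Capacity]\label{prop:plans}
Consider an $(n,Q)$-instance, one of its measures $R$, and a probability measure $\nu$ with $O_\eta(n\log Q)$ support points and short masses. For each $\rho\in\{1,2,3\}$, there is a random source system with short masses that has an admissible plan to each $P_i$ of expected cost at most
\[
(\rho+O(\eta))\,W_2^2(\nu,P_i)+O(\eta)\,W_2^2(R,P_i).
\]
Its total capacity is $O_\eta(n\log^3Q)$ for $\rho=3$, $O_\eta(n^{2-1/(t+2)}\log^4Q)$ for $\rho=2$, and $O_\eta((3/\eta)^dn\log^4Q)$ for $\rho=1$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
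Take $\nu$ from Lemma~\ref{lem:start}, and let $R$ be an input measure closest to $\nu$. Then $W_2^2(\nu,R)\le\phi(\nu)$, so $\phi(R)\le4\phi(\nu)$. Proposition~\ref{prop:plans} and Lemma~\ref{lem:cut} give a combination measure of expected cost at most $(\rho+O(\eta))\bar\phi$. Choosing $1/\eta=\lceil C'/\varepsilon\rceil$ for a large absolute constant $C'$ proves (a), (b), and the second bound in (c). For the first bound in (c), apply Lemma~\ref{lem:cut} to the support points of $\nu$, each with capacity $n$.

Capacities can always be capped at $n$. For fixed $\eta$, the constructions below then consist of linear programs of polynomial size, sampling with rational probabilities, and polynomially many operations on rational numbers of polynomial length. This gives the running time.
\end{proof}

\section{Rounding, Sampling and Cutting}\label{sec:prep}

We start from a result of Wang and Xie \cite[Theorem 2]{wx}. Draw $t$ input measures independently according to $\lambda$, and form all averages of one support point from each. Let $\nu_0$ minimize $\phi$ among the measures supported on these at most $n^t$ points; it is found by a linear program. Then $\phi_0=\phi(\nu_0)$ satisfies $\E\,\phi_0\le(1+1/t)\bar\phi$.

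To prove Lemma~\ref{lem:start}, we fix $\nu_0$ and construct $\nu$ with $\E\,\phi(\nu)\le(1+O(\eta))\phi_0$. In this section, $R$ is an input measure closest to $\nu_0$. We put $\psi=W_2^2(\nu_0,R)$ and $\omega_i=W_2^2(R,P_i)$, so that $\psi\le\phi_0$ and $\sum_i\lambda_i\omega_i\le4\phi_0$. If $\psi=0$, we take $\nu=R$. So assume $\psi>0$.

\subsection{Rounding the Masses}

Coordinates are unrestricted, so a tiny mass may carry much of the cost. Such masses have to be removed before we round.

\begin{lemma}[Rounding]\label{lem:round}
There is a measure $\nu_1$ on $\supp(\nu_0)\cup\supp(R)$ with $\phi(\nu_1)\le(1+O(\eta))\phi_0$, together with a plan $\sigma$ between $\nu_1$ and $R$ that has short masses and cost at most $\psi$.
\end{lemma}

\begin{proof}
Let $(Y,Z)$ be an optimal coupling of $\nu_0$ and $R$, and let $\Lambda=tn^3Q$. For some $j\in\{0,\dots,t-1\}$, the outcomes with $\Lambda^j\psi<\|Y-Z\|^2\le\Lambda^{j+1}\psi$ contribute at most $\eta^2\psi$ to $\E\|Y-Z\|^2$. Call an outcome \emph{far} if $\|Y-Z\|^2>\Lambda^{j+1}\psi$. Far outcomes have probability at most $\Lambda^{-j-1}$. Set $Y'=Y$ if $\|Y-Z\|^2\le\Lambda^j\psi$, and $Y'=Z$ otherwise.

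Fix $i$, and take an optimal plan between $R$ and $P_i$ whose entries are multiples of $1/Q$. Its edges have squared length at most $Q\omega_i$. Its bipartite support graph has at most $n$ components. Each has diameter at most $2n\sqrt{Q\omega_i}$ and has the same mass under $R$ as under $P_i$.

Let $X\sim P_i$ be optimally coupled to $Y$. Regard each outcome of $(Y,Z,X)$ as an arc from the component of $Z$ to the component of $X$, carrying its probability. This is a circulation. Decompose it into simple cycles, counting loops as cycles. The cycles that contain a far arc carry, summed over all their arcs, probability at most $n\Lambda^{-j-1}$. On these cycles, give each arc the value of $X$ of the preceding arc. The law of $X$ does not change, and on these cycles $X$ now lies in the component of $Z$. Their contribution to $\E\|Y'-X\|^2$ is therefore at most
\[
n\Lambda^{-j-1}\big(2\Lambda^j\psi+8n^2Q\omega_i\big)\le\eta^2(2\psi+8\omega_i).
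\]
The other cycles contain no far outcome. By \eqref{eq:young} and the choice of $j$, they contribute at most $(1+\eta)W_2^2(\nu_0,P_i)+2\eta\psi$. Summing over $i$, the law of $Y'$ has objective value at most $(1+O(\eta))\phi_0$.

Let $Q_1=Qtn^{t+1}\Lambda^j$. In the law of $(Y',Z)$, round the mass of each pair $(y,z)$ with $y\ne z$ down to a multiple of $1/Q_1$, and add the difference to $(z,z)$. Call the result $\sigma$ and its first marginal $\nu_1$. The second marginal is still $R$, so all masses of $\sigma$ are multiples of $1/Q_1$. The cost of $\sigma$ is at most $\psi$. At most $n^{t+1}$ pairs were rounded, so the squared Wasserstein distance from $\nu_1$ to the law of $Y'$ is at most $n^{t+1}\Lambda^j\psi/Q_1\le\eta^2\psi$. The triangle inequality and \eqref{eq:young} complete the proof.
\end{proof}

\subsection{Sampling the Support}

The next argument is a one-sided form of the coreset theorem of \cite{pssw}. It uses their version of Chen's ring sampling \cite{chen} and their idea of concentration for dual solutions. We include a proof because we need control of the denominators.

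\begin{proof}[Proof of Lemma~\ref{lem:start}]
For $(y,z)\in\supp(\sigma)$, let $r$ be the least number in $\{\psi,2\psi,4\psi,\dots\}$ that is at least $\|y-z\|^2$. A \emph{cell} $A$ consists of the pairs with a given $z$ and a given value $r=r_A$. As $\|y-z\|^2\le Q_1\psi$, there are $O_\eta(n\log Q)$ cells. Also $\sum_A\sigma(A)r_A\le3\psi$.

Let $T=\lceil t^2n\ln(n^2|\supp(\nu_1)|)\rceil=O_\eta(n\log n)$. Let $T_A$ be the least number in $\{1,2,4,\dots\}$ that is at least $T\sigma(A)r_A/\psi$. Draw $T_A$ independent pairs from $\sigma$ conditioned on $A$, and give each the mass $\sigma(A)/T_A$. Let $\hat\sigma$ be the resulting measure and $\nu$ its first marginal. Its masses are short, and the number of samples exceeds the number of cells by at most $6T$.

Fix $P=P_i$. For $g:\supp(P)\to\R$, let $g^c(y)=\min_x(\|y-x\|^2-g(x))$. By duality,
\[
W_2^2(\nu,P)=\max_g\Big(\int g^c\,d\nu+\int g\,dP\Big).
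\]
Normalize $g$ to vanish at one fixed point. The maximum is attained at a vertex of the dual polyhedron, where the tight constraints form a connected spanning graph. There $g$ is determined by $|\supp(P)|-1$ equations $g(x)-g(x')=\|y-x\|^2-\|y-x'\|^2$ with $y\in\supp(\nu_1)$. So we may restrict $g$ to a set $\mathcal G$ that does not depend on the sample and has $\ln|\mathcal G|\le T/t^2$.

For $g\in\mathcal G$, define
\[
U(z)=\min_x\big((1+\eta)\|z-x\|^2-g(x)\big),\qquad \tilde g(y,z)=\max\{g^c(y),\,U(z)-4r/\eta\}.
\]
By \eqref{eq:young}, $g^c(y)\le U(z)+2r/\eta$. Hence, on a cell $A$, the function $\tilde g$ ranges over an interval of length at most $6r_A/\eta$. Again by \eqref{eq:young}, $\tilde g(y,z)+g(x)\le(1+\eta)^2\|y-x\|^2$ for all $x$. Since $g^c\le\tilde g$, we obtain
\[
W_2^2(\nu,P)\le(1+\eta)^2W_2^2(\nu_1,P)+\max_{g\in\mathcal G}\int\tilde g\,d(\hat\sigma-\sigma).
\]
Each integral on the right is a sum of independent centered variables whose squared ranges sum to at most
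\[
\frac{36}{\eta^2}\sum_A\frac{(\sigma(A)r_A)^2}{T_A}\le\frac{108\,\psi^2}{\eta^2T}.
\]
By Hoeffding's lemma, the expected maximum is at most $(\psi/\eta)\sqrt{54\ln|\mathcal G|/T}\le8\eta\psi$. Summing over $i$ gives $\E\,\phi(\nu)\le(1+O(\eta))\phi_0$.
\end{proof}

\subsection{Cutting the Sources}

Cutting a mass into geometrically decreasing pieces is a standard device. See Li \cite{li} for its use in coupling many distributions when there is no transport cost.

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Measure mass in units of $1/Q'$, where $Q'$ is the common denominator. By integrality of transportation polytopes, each plan can be replaced by an integral plan of no larger cost that uses a subset of its edges.

Consider a source of mass $w$ and capacity $k$. While a remainder $w'>0$ is left, cut off a piece of mass $\lceil w'/k\rceil$. This produces at most $1+k\ln Q'$ pieces. They can be grouped into any $k$ nonnegative integer amounts with sum $w$. Indeed, when the unfilled amounts sum to $w'$, the largest is at least $\lceil w'/k\rceil$, so the next piece fits.

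Thus every plan can be carried out by sending each piece to a single point. The $m$ destinations of a piece form a tuple. Moving the piece to the weighted mean of this tuple does not increase the cost.
\end{proof}

\section{Transport Plans of Small Capacity}\label{sec:plans}

We now prove Proposition~\ref{prop:plans}. The sources and their capacities will be chosen without looking at the measure to be served. So we fix one input $P=P_i$, call its support points \emph{targets}, and write $\omega=W_2^2(R,P)$.

\subsection{Sites and Bundles}

Let $u=\eta^2/n$ and $\mu=(1-3\eta^2)\nu+3\eta^2R$. We divide $\mu$ into sources. At each $z\in\supp(R)$ we create $\lceil nR(z)\rceil\le2nR(z)$ sources of mass $u$, called \emph{sites}. There are at most $2n$ sites, and together they form a measure bounded by $2\eta^2R$.

All masses so far are short; let $Q'$ be their denominator. We cut the rest of $\mu$ into sources whose masses have the form $2^j/Q'\le u$, with $j\ge0$ an integer. At each position we use the largest such mass as often as possible, and then the binary expansion of what remains. In total there are $O_\eta(n\log^2Q)$ sources, with $O_\eta(\log Q)$ different masses, none larger than $u$.

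\begin{lemma}[A Site for Every Target]\label{lem:base}
There are distinct sites $z_x$, one for each target $x$, with $u\sum_x\|x-z_x\|^2\le\eta^2\omega$. Further, there is a plan $\pi_0$ from the sources to $P$ in which each $z_x$ ships all of its mass to $x$, and
\[
\cost(\pi_0)\le W_2^2(\nu,P)+19\eta^2\omega .
\]
\end{lemma}

\begin{proof}
Take an optimal plan from $R$ to $P$, and share the shipments of each $z$ evenly among its sites. Each site then ships at most $1/n$. Scale the shipments into $x$ by $1/(nP(x))\le1$, and multiply everything by $n$. This is a fractional matching that covers all targets and costs at most $n\omega$. An integral matching of no larger cost gives the sites $z_x$.

Put $\zeta=u\sum_x\delta_{z_x}\le2\eta^2R$ and $\beta=u\sum_x\delta_x\le\eta^2P$, so that $W_2^2(\zeta,\beta)\le\eta^2\omega$. Let $\zeta'\le2\eta^2P$ be the image of $\zeta$ under the transition kernel of the optimal plan from $R$ to $P$. This kernel shows that
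\[
W_2^2(\zeta,\zeta')\le2\eta^2\omega,\qquad W_2^2(3\eta^2R-\zeta,\,3\eta^2P-\zeta')\le3\eta^2\omega .
\]
The measure $3\eta^2P-\zeta'-\beta$ is nonnegative. Leaving it in place gives
\[
W_2(3\eta^2P-\zeta',\,3\eta^2P-\beta)\le W_2(\beta,\zeta')\le(1+\sqrt2)\,\eta\sqrt\omega .
\]
Hence $W_2^2(3\eta^2R-\zeta,\,3\eta^2P-\beta)\le(1+\sqrt2+\sqrt3)^2\eta^2\omega\le18\eta^2\omega$. To obtain $\pi_0$, add to this transport the shipments from $z_x$ to $x$ and an optimal plan from $(1-3\eta^2)\nu$ to $(1-3\eta^2)P$.
\end{proof}

Call the sources other than the $z_x$ \emph{free}. We choose the part of $\pi_0$ that leaves the free sources to be an optimal vertex of its transportation polytope. Its entries are then multiples of $1/Q'$, and its support is a forest. As in the rounding of Lenstra, Shmoys and Tardos \cite{lst}, we root each tree, here at a target. Every free source has one parent, and every target is a child of at most one free source.

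For a child $x$ of $y$, write $f_x=\pi_0(y,x)$. Group the children of $y$ by the value of $\lfloor\log_{1+\eta}(Q'f_x)\rfloor$, and call the groups \emph{bundles}. A source has at most $L=O_\eta(\log Q)$ bundles. All bundles are pairwise disjoint, and the flows within one bundle agree up to a factor $1+\eta$.

For a nonempty subset $B$ of a bundle of $y$, let $F=\sum_{x\in B}f_x\le u$ and $c=\sum_{x\in B}f_xx/F$. Define
\[
a_B=F\|y-c\|^2,\qquad v_B=\sum_{x\in B}f_x\|x-c\|^2,\qquad h_B=\sum_{x\in B}f_x\|x-z_x\|^2 .
\]
For every point $p$,
\begin{equation}\label{eq:centroid}
\sum_{x\in B}f_x\|p-x\|^2=F\|p-c\|^2+v_B .
\end{equation}
In particular, the shipments from $y$ to $B$ cost $a_B+v_B$. We measure errors by $e_B=\eta(a_B+v_B)+h_B/\eta$. Since $f_x\le u$, Lemma~\ref{lem:base} shows that for pairwise disjoint sets $B$,
\begin{equation}\label{eq:errors}
\sum_Be_B\le\eta\cost(\pi_0)+\eta\,\omega .
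\end{equation}

\subsection{Relaying a Bundle}

We make a few random sites large, much as landmarks are chosen for distance oracles \cite{tz}. Order all sites uniformly at random, and let $\kappa=1+\lceil2\ln(n/\eta)\rceil$. The site in position $j$ receives the \emph{site capacity} $2+\lceil\kappa n/j\rceil$. These capacities sum to $O_\eta(n\log^2n)$.

\begin{lemma}[Relay]\label{lem:relay}
Let $B$ be a nonempty subset of a bundle of $y$. The shipments from $y$ to $B$ can be replaced by one shipment from $y$, together with diversions of mass by sites $z_x$, $x\in B$, within their site capacities. The marginals do not change, and the new shipments have expected cost at most $a_B+3v_B+O(e_B)$.
\end{lemma}

\begin{proof}
Let $k=|B|$, and let $x_0\in B$ be the target whose site comes first. Say that the relay \emph{succeeds} if this site has position at most $\kappa n/k$. Its capacity is then at least $k$. The probability of failure is at most
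\[
\Big(1-\frac k{2n}\Big)^{\lfloor\kappa n/k\rfloor}\le e^{-(\kappa-1)/2}\le\frac\eta n .
\]

On success, $y$ ships the whole amount $F$ to $x_0$. The site $z_{x_0}$ lowers its shipment to $x_0$ by $F\le u$ and ships $f_x$ to each $x\in B$. By \eqref{eq:centroid} and \eqref{eq:young}, the new shipments cost at most
\[
F\|y-x_0\|^2+(1+\eta)F\|x_0-c\|^2+\tfrac2\eta F\|x_0-z_{x_0}\|^2+v_B .
\]
The target $x_0$ is uniform in $B$, so $\Pr[x_0=x]\le(1+\eta)f_x/F$. Success therefore contributes at most
\[
(1+\eta)\big(a_B+v_B+(1+\eta)v_B+2h_B/\eta\big)+v_B=a_B+3v_B+O(e_B)
\]
to the expectation.

On failure, list $B$ as $x_1,\dots,x_k$. The source $y$ ships $F$ to $x_1$. For $l<k$, the site $z_{x_l}$ diverts $f_{x_{l+1}}+\dots+f_{x_k}$ from $x_l$ to $x_{l+1}$. Each of these sites ships to at most two targets. We have
\[
\|z_{x_l}-x_{l+1}\|^2\le3\big(\|z_{x_l}-x_l\|^2+\|x_l-y\|^2+\|y-x_{l+1}\|^2\big),
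\]
and $F\le2nf_x$ for all $x\in B$. So the new shipments cost at most $12n(a_B+v_B+h_B)$, and failure contributes $O(e_B)$.
\end{proof}

Relays for disjoint sets use different sites, so they can all be carried out together.

\begin{proof}[Proof of Proposition~\ref{prop:plans} for $\rho=3$]
Give every source the capacity $L+1$, plus its site capacity if it is a site. The total is $O_\eta(n\log^3Q)$. Relay all bundles. A free source now ships to its parent and to one target per bundle, so the plan is admissible. By Lemma~\ref{lem:relay} and \eqref{eq:errors}, its expected cost is at most $(3+O(\eta))\cost(\pi_0)+O(\eta)\omega$. Now apply Lemma~\ref{lem:base}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plans} for $\rho=1$]
We first divide each bundle $B$ into parts of small variance. Let $r_0=\max_{x\in B}\|y-x\|$, and let $r_l=2^{-l}r_0$ for $l\le J=\lceil\log_2n\rceil$. The \emph{level} of $x$ is the largest $l\le J$ with $\|y-x\|\le r_l$. It satisfies $r_l^2\le4\|y-x\|^2+r_0^2/n$.

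By the volume bound for a maximal separated subset, the targets of level $l$ can be divided into at most $(3/\eta)^d$ parts, each lying in a ball of radius $\eta r_l$. Since $F\le2nf_x$ for all $x\in B$, the parts $B'$ of $B$ satisfy
\[
\sum_{B'}v_{B'}\le\eta^2\big(4(a_B+v_B)+Fr_0^2/n\big)\le6\eta^2(a_B+v_B).
\]
Relay every part. Each relay raises the expected cost by at most $2v_{B'}+O(e_{B'})$, so the plan has expected cost at most $(1+O(\eta))\cost(\pi_0)+O(\eta)\omega$. It is admissible if every source has capacity $1+L(J+1)(3/\eta)^d$ in addition to any site capacity. The total is $O_\eta((3/\eta)^dn\log^4Q)$.
\end{proof}

\subsection{Exchanging a Large Bundle}

It remains to treat $\rho=2$. Let $\theta=\lceil n^{1/(t+2)}\rceil$, and call a bundle \emph{large} if it has more than $n/\theta$ targets. There are fewer than $\theta$ large bundles. The other bundles can be served directly within a subquadratic total capacity.

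Large bundles are special in that a short list, chosen in advance, approximates their centroids. This is an application of Maurey's sampling argument \cite{pisier}. Draw $\lceil2(4\theta)^t\ln(1/\eta)\rceil$ uniform $t$-tuples of sites, independently of each other and of the order of the sites. Call their means \emph{centers}. A point $q$ is \emph{good} for a bundle $B$ if
\begin{equation}\label{eq:good}
F\|q-c\|^2\le4\eta^2v_B+4h_B .
\end{equation}

\begin{lemma}[Centers]\label{lem:centers}
A large bundle has a good center with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Draw $x_1,\dots,x_t\in B$ independently with probabilities $f_x/F$, and let $q$ be the mean of their sites. Then $F\,\E\|q-c\|^2\le2v_B/t+2h_B$, so $q$ is good with probability at least $1/2$. Since $f_x/F\le2\theta/n$, at least $\frac12(n/(2\theta))^t$ tuples of sites have a good mean. There are at most $(2n)^t$ tuples in all. Hence each center is good with probability at least $\frac12(4\theta)^{-t}$, and the claim follows.
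\end{proof}

\begin{lemma}[Hubs]\label{lem:hubs}
Let $K=(t+3)\theta$. Given the centers, one can mark $O_\eta(\theta^{t+1}\log Q)$ sources as \emph{hubs} so that the following holds. For every center $q$ and every source $y$ that is not a hub, there are at least $K$ hubs $y'$ of the same mass as $y$ with
\begin{equation}\label{eq:partner}
\|y'-q\|\le\|y-q\|,\qquad\|y-y'\|^2\le(2+2\eta)\|y-q\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix a center $q$ and one of the source masses. Call two sources $y,y'$ of this mass \emph{adjacent} if $\langle y-q,y'-q\rangle\ge-\eta\|y-q\|\,\|y'-q\|$. Scan these sources in order of nondecreasing distance from $q$. Select a source if it is adjacent to fewer than $K$ sources selected earlier in this scan. An unselected source has $K$ selected neighbors that precede it, and they satisfy \eqref{eq:partner}.

Greedy coloring divides the selected sources into $K$ classes without adjacent pairs. A class of $p\ge2$ sources gives $p$ unit vectors with pairwise inner products below $-\eta$. The squared norm of their sum lies between $0$ and $p-\eta p(p-1)$, so $p\le1+1/\eta$. A scan thus selects at most $K(1+1/\eta)$ sources. Mark the sources selected in any of the $O_\eta(\theta^t\log Q)$ scans.
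\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plans} for $\rho=2$]
Let $D=2+\lceil Ln/\theta\rceil$. Give each hub the capacity $n$. Give every other source the capacity $1+LD$, plus its site capacity if it is a site. The total is
\[
O_\eta\Big(n\theta^{t+1}\log Q+\frac{n^2}\theta\log^4Q\Big)=O_\eta\big(n^{2-1/(t+2)}\log^4Q\big).
\]

We leave a bundle unchanged if it is not large or if its source is a hub. Among the others, call $B$ \emph{exchangeable} if $a_B\le v_B$ and $B$ has a good center. Relay the rest, and call the resulting plan $\pi_1$.

Which bundles are relayed does not depend on the order of the sites, so Lemma~\ref{lem:relay} applies conditionally on the centers. If $a_B>v_B$, then $a_B+3v_B\le2(a_B+v_B)$. A bundle with $a_B\le v_B$ is relayed with probability at most $\eta$ by Lemma~\ref{lem:centers}, which contributes $O(e_B)$ to the expected cost. We also note that $\E\cost(\pi_1)=O(\cost(\pi_0)+\omega)$.

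Now treat the exchangeable bundles one at a time. Let $B$ have source $y$ and good center $q$. From the hubs that Lemma~\ref{lem:hubs} provides for $q$ and $y$, discard the sources of large bundles, the sites that carry out a successful relay, and the hubs used in earlier exchanges. At least $K-3\theta=t\theta$ hubs remain. Choose one, $y'$, whose shipments in $\pi_1$ cost at most $\cost(\pi_1)/(t\theta)$. These shipments go to at most $D$ targets, and no earlier exchange has changed them.

Let $w\ge F$ be the common mass of $y$ and $y'$. The hub $y'$ takes over the shipments $f_x$, $x\in B$. In return, $y$ takes over the fraction $F/w$ of each shipment that $y'$ makes in $\pi_1$. All marginals are preserved. By \eqref{eq:centroid} and \eqref{eq:young}, the new shipments cost at most
\begin{equation}\label{eq:exchange}
F\|y'-c\|^2+v_B+(1+\eta)F\|y-y'\|^2+\frac{2\eta}\theta\cost(\pi_1).
\end{equation}
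Put $\xi=\|q-c\|$. By \eqref{eq:partner},
\[
\|y'-c\|\le\|y-c\|+2\xi,\qquad\|y-y'\|^2\le(2+2\eta)(\|y-c\|+\xi)^2 .
\]
By \eqref{eq:good}, $F\xi^2/\eta\le4e_B$. So \eqref{eq:young} bounds the first three terms of \eqref{eq:exchange} by $3a_B+v_B+O(e_B)$. As $a_B\le v_B$, this is at most $2(a_B+v_B)+O(e_B)$. The last terms of \eqref{eq:exchange} sum to at most $2\eta\cost(\pi_1)$ over all exchanges.

By \eqref{eq:errors}, the final plan has expected cost at most $(2+O(\eta))\cost(\pi_0)+O(\eta)\omega$. A free source that is not a hub ships to its parent and to at most $D$ targets for each of its bundles. A site $z_x$ that is not a hub stays within its site capacity. So the plan is admissible, and Lemma~\ref{lem:base} completes the proof.
\end{proof}

\section{Instances That Force a Large Support}\label{sec:lower}

Both parts of Theorem~\ref{thm:lower} use one construction, in which each point in turn has to spread its mass over many neighbors.

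\subsection{Instances from Point Configurations}

Let $Z\subset\R^d$ consist of $n$ points with pairwise squared distances at least $1$. For each $y\in Z$, let $S_y\subseteq Z\setminus\{y\}$ consist of $k$ points at squared distance at most $1+\eta$ from $y$. Let $P_0$ be uniform on $Z$, with weight $1-\eta$. For each $y\in Z$, add the measure
\[
P_y=P_0-\frac1n\delta_y+\frac1{nk}\sum_{x\in S_y}\delta_x
\]
with weight $\eta/n$. This is an $(n,nk)$-instance. Moving the mass of $y$ directly to $S_y$ gives the last inequality below. Keeping only the pairs $(0,y)$ in \eqref{eq:cost} gives the first:
\begin{equation}\label{eq:star}
(1-\eta)\phi(P_0)\le\bar\phi\le\phi(P_0)\le\frac{\eta(1+\eta)}n .
\end{equation}

\begin{lemma}[Few Tuples Force Detours]\label{lem:detour}
Let $\ell\in\{2,3\}$. Suppose that for all distinct $y,z\in Z$, at most $\tau$ points $x\in S_y\setminus\{z\}$ satisfy $\|z-x\|^2<\ell-1$. Then every combination measure of size at most $\eta^2nk/(\tau+1)$ has cost at least $\ell\,\frac{(1-\eta)^3}{1+\eta}\,\bar\phi$.
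\end{lemma}

\begin{proof}
At least $(1-\eta)n$ points $y$ occur as the entry $X_0$ in at most $\eta k/(\tau+1)$ tuples. Fix such a $y$. The off-diagonal part of the law of $(X_0,X_y)$ is a flow on $Z$, with supply $1/n$ at $y$ and demand $1/(nk)$ at each point of $S_y$. Decompose it into cycles and paths from $y$ to $S_y$.

The first arc of any path ends in one of at most $\eta k/(\tau+1)$ points $z$. Call $x\in S_y$ \emph{exceptional} if it is one of these points or has squared distance less than $\ell-1$ from one of them. At most $\eta k$ points are exceptional. A path to any other $x$ has at least two arcs. If it has exactly two, their squared lengths sum to at least $1+(\ell-1)$. If it has more, they sum to at least $3\ge\ell$.

Hence $\E\|X_0-X_y\|^2\ge(1-\eta)\ell/n$. By \eqref{eq:cost}, the cost is at least $(1-\eta)^3\eta\ell/n$. Now use \eqref{eq:star}.
\end{proof}

\subsection{A Code with Many Nearly Orthogonal Neighbors}

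For $\ell=3$ we need polynomially many neighbors of each point, at nearly the minimum distance and in nearly orthogonal directions. They come from the Gilbert--Varshamov argument for random linear codes. We write $|z|$ for the weight of a binary word, and we identify words with their supports.

\begin{lemma}[The Code]\label{lem:code}
There is an integer $A=A(\eta)$ with the following property. For every large multiple $w$ of $1/\eta$, there are a linear code $Z\subseteq\mathbb F_2^{Aw}$ of minimum distance at least $w$ and a set $S\subseteq Z$ of at least $2^w/18$ words of weight $(1+\eta)w$, such that every nonzero $z\in Z$ has Hamming distance less than $2w$ from at most $10/\eta$ words of $S$.
\end{lemma}

\begin{proof}
Put $d=Aw$, $w'=(1+\eta)w$ and $\delta=\eta^2/50$. Let $V\le2\binom dw$ be the number of words of weight at most $w$, and choose $r$ with $8V\le2^r<16V$. Let $Z$ be the kernel of a uniformly random $r\times d$ matrix over $\mathbb F_2$. Nonzero words lie in $Z$ with probability $2^{-r}$, pairwise independently. With probability at least $7/8$, the minimum distance exceeds $w$.

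Let $X$ count the codewords of weight $w'$. If $A$ is large enough, then
\[
M:=\E X=\binom d{w'}2^{-r}\ge\frac1{32}\Big(\frac{A-2}2\Big)^{\eta w}\ge2^w .
\]
Say that two distinct words of weight $w'$ \emph{conflict} if they share more than $\delta w$ positions. Again for large $A$, the fraction of ordered pairs that conflict is at most $2^{w'}(w'/d)^{\delta w}\le4^w(2/A)^{\delta w}\le2^{-w}$. So the number $Y$ of ordered conflicting pairs in $Z$ has mean at most $2^{-w}M^2$.

By the inequalities of Chebyshev and Markov, some code $Z$ has minimum distance above $w$, $X\ge M/2$ and $Y\le4\cdot2^{-w}M^2$. Tur\'an's theorem gives a set $S$ of at least $X^2/(X+Y)\ge2^w/18$ codewords of weight $w'$ without conflicts.

Let $z\in Z$ be nonzero, and suppose that $x\in S$ has distance less than $2w$ from $z$. Then $|z|<2w+w'<4w$, and $|z\cap x|>(|z|+w'-2w)/2\ge\eta w/2$. If there were $10/\eta$ such words $x$, inclusion--exclusion would give $|z|\ge5w-\frac12(10/\eta)^2\delta w=4w$, a contradiction.
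\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\eta$ so small that $3(1-\eta)^3/(1+\eta)>3-\varepsilon$ and $1/(1-\eta)\le1+\varepsilon$. Then also $2(1-\eta)^3/(1+\eta)>2-\varepsilon$. By \eqref{eq:star}, $\bar\phi>0$ and $\phi(P_0)\le(1+\varepsilon)\bar\phi$, which is the last claim of the theorem.

For (a), view the code of Lemma~\ref{lem:code} as a subset of $\{0,1\}^d$, scaled by $w^{-1/2}$. Let $S_y=y+S$, with addition in the code. By linearity, Lemma~\ref{lem:detour} applies with $\ell=3$ and $\tau=10/\eta$. We have $2^w/18\le k<n\le2^{Aw}$. Hence $k\ge n^{1/A}/18$ and $d=O_\eta(\log n)$. For large $w$, the size bound in Lemma~\ref{lem:detour} exceeds $n^{1+1/(2A)}$. All masses are $1/n$ or $(1+1/k)/n$.

For (b), let $Z$ consist of $n$ points with all squared distances in $[1,1+\eta]$. Such a set exists in dimension $O(\eta^{-2}\log n)$, by the Johnson--Lindenstrauss lemma \cite{jl} applied to a regular simplex. Let $S_y=Z\setminus\{y\}$, so that $P_y$ is uniform on $Z\setminus\{y\}$. Lemma~\ref{lem:detour} applies with $\ell=2$ and $\tau=0$, and shows that the size exceeds $\eta^2n(n-1)$.
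\end{proof}

\section{The Role of the Assumptions on the Masses}\label{sec:limits}

Two examples show that neither assumption of Theorem~\ref{thm:upper} can be dropped, whatever the approximation factor. First, $n$ cannot be replaced by the largest support size, even on the line.

\begin{example}
Let $P_0$ be uniform on $\{M,2M,\dots,kM\}$, with $M\ge2$ and weight $1/2$. For each support point $y$, let $P_y$ arise from $P_0$ by replacing $y$ with $k$ points of mass $1/k^2$ in $[y,y+1]$, and give it weight $1/(2k)$. Every measure has fewer than $2k$ support points, and $\bar\phi\le1/(2k)$.

In a combination measure of size at most $k^2/4$, at least $k/2$ points $y$ occur as $X_0$ in at most $k/2$ tuples. For each such $y$, at least $k/2$ of the new points of $P_y$ never share a tuple with $X_0=y$. So $\E\|X_0-X_y\|^2\ge(M-1)^2/(2k)$. By \eqref{eq:cost}, the cost is at least $(M-1)^2\bar\phi/8$, and $M$ is arbitrary.
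\end{example}

Second, no bound in terms of $n$ alone is possible.

\begin{example}
Let $P_i$ have mass $p_i\in[1/3,2/3]$ at $1$ and the rest at $0$. If there is a combination measure of size at most $m$, then $(p_1,\dots,p_m)$ lies in the convex hull of $m$ points of $\{0,1\}^m$. These hulls lie in finitely many hyperplanes, and some rational vector in $[1/3,2/3]^m$ avoids them all. For this vector $n=3$, but every combination measure has size at least $m+1$.
\end{example}

\section{Further Open Questions}\label{sec:open}

We have not determined $\alpha(\rho)$ for $2\le\rho\le3$. The gap between our two bounds in this range is wide, and the lower bound suggests a connection to the number of near neighbors that the points of a packing can have.

The instances of Theorem~\ref{thm:lower}(a) are nearly uniform, but not exactly so. For measures that are uniform on $n$ or $n-1$ points, our results only place the threshold for size $n^{1+o(1)}$ in the interval $[2,3]$.

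Finally, our bounds are worst-case bounds relative to $\bar\phi$. When some input has $\Omega(n)$ support points and $Q$ is polynomial in $n$, Theorem~\ref{thm:upper}(a) is a bicriteria approximation for the sparse combination measure problem of \cite{bp}. It loses a factor $3+\varepsilon$ in cost and a polylogarithmic factor in size. Theorem~\ref{thm:lower} does not rule out a smaller loss when the output is compared with the best combination measure of a given size. Whether that can be achieved in polynomial time, in unrestricted dimension, is left open.

\end{document}
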